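\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\TV}{\mathrm{TV}}

\title{Local Second-Order Bounds for $[0,1]$-Valued Regression\\ via Repeated Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what it costs to leave the noise unmodeled in $[0,1]$-valued regression. \citet{lijun} showed that the absolute error can adapt to the \emph{average} conditional variance at no cost. A learner who knows the variances gets more: a second-order bound under every reweighting of the inputs at once, which we call a \emph{local} second-order bound. We determine the price of this guarantee up to constants. With $N$ labels, at most $K$ per input, allocated in advance, and a class of size $2^d$, the minimax local error is
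\[
\Theta\Big(\sqrt{\tfrac{d}{NK}}+\tfrac dN\ln\tfrac{eN}{d}\Big),
\]
against $O(d/N)$ with known variances. The price is therefore polynomial with single labels and one logarithm with repeated labels. A per-example betting loss attains the best rate up to a further logarithm and tolerates misspecification. It has two consequences, both up to logarithms. With a second round of labeling, the absolute error scales with $\E\sigma_x$ in place of $\sqrt{\E\sigma_x^2}$, which is optimal even for active learners who know the variances. In offline reinforcement learning with repeated transitions, realizability of the value functions gives a horizon-free version of the second-order bound of distributional reinforcement learning, with no completeness assumption.
\end{abstract}

\section{Introduction}

We study regression with labels in $[0,1]$. The learner has a class $\cF$ of functions from $\cX$ to $[0,1]$ and a budget of $N$ labels. It must estimate the conditional mean $f^*(x)=\E[y\mid x]$, and it knows nothing about the conditional variance $\sigma_x^2$.

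When $f^*\in\cF$, the betting loss of \citet{lijun} gives, up to logarithms,
\begin{equation}\label{eq:global}
\E_x|\hat f(x)-f^*(x)|\lesssim\sqrt{\frac{\E_x[\sigma_x^2]\ln|\cF|}{N}}+\frac{\ln|\cF|}{N}.
\end{equation}
A sign-based estimator gives the same rate \citep{baraud,sign}. These results suggest that little is gained by modeling the variance or the label distribution.

However, \eqref{eq:global} concerns only the training distribution. A reward model is used on the responses that an optimizer selects, and a value function is used on the states that a new policy visits. If those inputs are nearly noiseless, we want a fast rate on them, however noisy the other inputs are. Knowing the variances gives such a guarantee. So does a correct model of the label distribution, and this is the source of the second-order bounds of offline distributional reinforcement learning (RL) \citep{wang}. This leads to the following question:
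\begin{center}
\emph{What does it cost to adapt to the variance of every input without modeling the noise?}
\end{center}

We show that the answer depends on whether an input can be labeled more than once. This is often possible: a response can be scored by several raters, a prompt can be rolled out again, and a simulator can be reset. Every repeated label is charged to the budget.

Theorem~\ref{thm:minimax} gives the minimax rate for every budget, class size and cap on repetitions. With a bounded number of labels per input, the rate is $N^{-1/2}$, and choosing the inputs actively does not help. Without a cap it is $\ln(N)/N$. The known-variance rate is $1/N$.

Theorem~\ref{thm:main} shows that a simple procedure is nearly optimal. It labels the $t$-th of $n$ inputs $\lfloor n/t\rfloor$ times, forms a betting confidence interval at each input, and returns the function that misses the fewest intervals. We then apply this loss to active learning, a direction raised by \citet{lijun}, and to offline RL. Theorem~\ref{thm:neyman} replaces $\sqrt{\E\sigma_x^2}$ in \eqref{eq:global} by $\E\sigma_x$. Theorem~\ref{thm:rl} obtains the second-order guarantee of distributional RL from a class of ordinary value functions. Earlier work is discussed in Section~\ref{sec:related}, and all proofs are in the appendix.

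\section{Preliminaries}

\textbf{Notations.}
We write $f_x=f(x)$. The relation $A\lesssim B$ means $A\le cB$ for a universal constant $c$, and $A\asymp B$ means that both directions hold. We set $0/0=0$.

\textbf{Regression with repeated labels.}
Let $\cD$ be a distribution on $\cX\times[0,1]$ with marginal $\cD_X$, conditional mean $f^*_x$ and conditional variance $\sigma_x^2$. It is \emph{realizable} if $f^*\in\cF$. A \emph{schedule} with budget $N$ and cap $K$ is a list of positive integers $k_1,\dots,k_n\le K$ with $\sum_tk_t\le N$. The learner receives i.i.d.\ inputs $x_1,\dots,x_n\sim\cD_X$. For each $t$, it receives labels $y_{t,1},\dots,y_{t,k_t}$ drawn independently from $\cD_{Y|X=x_t}$. The usual i.i.d.\ setting is the case $K=1$.

\textbf{Local error.}
For a function $f$, let $\Delta_x=f^*_x-f_x$ and define
\[
g(m,v)=\frac{m^2}{v+|m|},\qquad D(f)=\E_x\,g(\Delta_x,\sigma_x^2).
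\]
Thus $D$ behaves like the inverse-variance-weighted squared error on noisy inputs and like the absolute error on noiseless ones. Bounding $D$ is equivalent to proving \eqref{eq:global} under all reweightings.

\begin{lemma}\label{lem:reweight}
If $D(f)\le\eta$, then for every bounded measurable $w\ge0$,
\begin{equation}\label{eq:reweight}
\E_x[w_x|\Delta_x|]\le\sqrt{\eta\,\E_x[w_x^2\sigma_x^2]}+\eta\|w\|_\infty .
\end{equation}
Conversely, if \eqref{eq:reweight} holds for all such $w$, then $D(f)\le3\eta$.
\end{lemma}

For example, $D(f)\le\eta$ implies $\E_Q|\Delta_x|\le\sqrt{C\eta\,\E_Q\sigma_x^2}+C\eta$ for every test distribution $Q$ with $dQ/d\cD_X\le C$. Here $Q$ may be chosen after seeing $f$, and only the variance under $Q$ appears.

The next statement records the benchmark. It also shows that $D$ limits what can be inferred at every distribution, and not only in the worst case.

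\begin{theorem}\label{thm:benchmark}
(i) Suppose that $\cD$ is realizable and $x\mapsto\sigma_x$ is known. Then an estimator using $N$ singly labeled inputs achieves $\E D(\hat f)\le16\ln|\cF|/N$.

(ii) Let $\cD$ be arbitrary, and let $f:\cX\to[\frac14,\frac34]$ satisfy $D(f)\le1/(64N)$. There is a distribution $\cD'$ with conditional mean $f$ such that, under every schedule with budget $N$, the data from $\cD$ and $\cD'$ are within total variation distance $1/2$.
\end{theorem}

Our objective is a \emph{local second-order bound}, meaning $D(\hat f)\lesssim\ln|\cF|/N$ up to logarithms, with no knowledge of the noise.

\section{Local Second-Order Bound via Repeated Labels}

A wrong hypothesis may be far from $f^*$ on a few inputs or slightly off on many. Detecting the first error takes many inputs, and detecting the second takes many labels at one input. We therefore use all scales at once, through the \emph{harmonic schedule}
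\[
k_t=\lfloor n/t\rfloor\quad(t=1,\dots,n),\qquad N=\sum_tk_t\le n(1+\ln n).
\]
For residuals $z=(z_1,\dots,z_k)\in[-1,1]^k$, let
\[
W(z)=\max_{|b|\le1/2}\ \sum_{i=1}^k\ln(1+bz_i)
\]
be the log-wealth of the best constant bet against their having mean zero. Each input gets its own bet, so the stake can follow the local variance.

\begin{algorithm}[h]
\caption{Regression via the local betting loss}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Number of inputs $n$, class $\cF$
\STATE Collect labels with the harmonic schedule and set $\lambda=4\ln(3N)$.
\STATE Define $L(f)=\sum_{t=1}^n\one\big\{W\big((y_{t,i}-f_{x_t})_{i\le k_t}\big)>\lambda\big\}$.
\RETURN $\hat f\in\arg\min_{f\in\cF}L(f)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cF$ be finite, let $\cD$ be arbitrary, and put $\beta=\ln(4|\cF|/\delta)$. With probability at least $1-\delta$,
\[
\forall f\in\cF,\quad D(f)\le\frac{68\lambda}{n}\big(L(f)+2\beta\big),
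\]
and the output of Algorithm~\ref{alg} satisfies
\[
D(\hat f)\le680\min_{f\in\cF}D(f)+\frac{340\lambda\beta}{n}.
\]
\end{theorem}

The idea is that a bettor needs about $\lambda/g(\Delta_x,\sigma_x^2)$ labels to reach log-wealth $\lambda$ at $x$. The schedule gives at least $k$ labels to about $n/k$ inputs. Hence $\E L(f)$ is of order $nD(f)/\lambda$, although the algorithm never estimates a variance function.

The loss is a sum over inputs and involves no maximization over $\cF$. The predictions that cost nothing at $x_t$ form an interval. This makes convex classes tractable, as the linear class of \citet{lijun} illustrates.

\begin{corollary}[Linear class]\label{cor:linear}
Let $\cX$ be the Euclidean unit ball of $\mathbb R^p$, let $\cF=\{x\mapsto x^\top\theta+\frac12:\|\theta\|_2\le\frac12\}$, and let $\cD$ be realizable. With probability at least $1-\delta$, every minimizer of $L$ satisfies
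\[
D(\hat f)\lesssim\frac{\lambda}{n}\Big(p\ln(1+n)+\ln\frac4\delta\Big).
\]
With probability at least $1-1/(3N)$, the minimizers are exactly the parameters $\|\theta\|_2\le\frac12$ that satisfy a system of $2n$ linear inequalities.
\end{corollary}

\textbf{The exact price.}
We next ask how much repetition is necessary. Define
\[
R(N,K,d)=\inf_{\text{schedule}}\ \sup_{\cX,\ |\cF|\le2^d}\ \inf_{\hat f}\ \sup_{\cD\text{ realizable}}\ \E D(\hat f),
\]
where the schedule has budget $N$ and cap $K$, and $\hat f$ need not belong to $\cF$. An \emph{active learner} is one that knows $\cD_X$ and chooses each input to label after seeing all earlier labels.

\begin{theorem}\label{thm:minimax}
For all integers $1\le d\le N$ and $K\ge1$,
\[
R(N,K,d)\asymp\sqrt{\frac{d}{NK}}+\frac dN\ln\frac{eN}{d}.
\]
For $K\le N/d$, the lower bound of order $\sqrt{d/(NK)}$ also holds for every active learner that takes at most $N$ labels in total and at most $K$ at each input.
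\end{theorem}

At $K=1$ the rate is $\sqrt{d/N}$. Least squares already attains this, since $D(f)\le\E_x|\Delta_x|$. By Lemma~\ref{lem:reweight}, no loss function can make \eqref{eq:global} hold under all reweightings with single labels, even when $|\cF|=2$. The fast rate needs some inputs with nearly $N/d$ labels. Once those are allowed, ignorance of the noise costs a factor $\ln(eN/d)$, and no schedule avoids it.

The upper bound uses a min-max betting loss whose stakes are set from pilot labels. The lower bounds hide a shift of the mean in rare jumps of the label, and mask those jumps with noisier inputs that look the same.

\textbf{Beyond the average variance.}
Repeated labels also show where more labels are needed. Consider the following two-round version of Algorithm~\ref{alg}.
\begin{enumerate}
\item Run the harmonic schedule. Let $\hat\sigma_t^2=\frac1{k_t}\sum_i(y_{t,i}-\bar y_t)^2$, where $\bar y_t$ is the average label at $x_t$.
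\item Put $r_t(a)=\min\{n,\lfloor ak_t\hat\sigma_t\rfloor\}$. Let $\hat a$ be the largest $a\in\{0,\dots,n\}$ with $\sum_tr_t(a)\le2N+n\ln(4/\delta)$.
\item Draw $k_t+r_t(\hat a)$ fresh labels at each $x_t$. Minimize the local betting loss on the fresh labels, with the same $\lambda$.
\end{enumerate}
This uses at most $4N+n\ln(4/\delta)\lesssim n\ln(4n/\delta)$ labels. The allocation depends neither on $\cF$ nor on the features.

\begin{theorem}\label{thm:neyman}
(i) Let $\cD$ be realizable and $\beta=\ln(4|\cF|/\delta)$. With probability at least $1-\delta$, the two-round estimator satisfies $D(\hat f)\lesssim\lambda\beta/n$ and
\[
\E_x|\hat f_x-f_x^*|\lesssim\E_x[\sigma_x]\sqrt{\frac{\lambda\beta}{n}}+\frac{\lambda\beta}{n}.
\]
(ii) Let $\cD_X$ be nonatomic, let $s:\cX\to[0,\frac12]$ be measurable, and let $1\le d\le N'$. There are a class with $|\cF|\le2^d$ and a family of realizable distributions with marginal $\cD_X$ and a common standard deviation $\sigma_x\in[s_x/2,s_x]$, such that every active learner with $N'$ labels has expected absolute error at least $\frac1{16}\E_x[\sigma_x]\sqrt{d/N'}$ on some member of the family.
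\end{theorem}

The gain over \eqref{eq:global} can be arbitrarily large. If $\sigma_x=\frac12$ on a fraction $q$ of the inputs and $\sigma_x=0$ elsewhere, then $\E\sigma_x=q/2$, whereas $\sqrt{\E\sigma_x^2}=\sqrt q/2$. The learner in (ii) knows the variances and has no cap on repetitions. So the leading term in (i) is optimal up to logarithms for every variance profile, in the worst case over classes.

\textbf{Offline reinforcement learning.}
The proof of Theorem~\ref{thm:main} applies to any bounded residual, including a Bellman residual. Consider an episodic Markov decision process with horizon $H$, initial state $s_1$, and rewards in $[0,1]$. Assume that the return $\sum_hr_h$ lies in $[0,1]$ almost surely, and let $J(\pi)$ and $V(\pi)$ be its mean and variance under a policy $\pi$. Let $\Pi$ be a finite class of Markov policies. Let $\cF$ be a finite class of tuples $(f_1,\dots,f_H)$ of $[0,1]$-valued state-action functions. Write $f_h(s,\pi)=\E_{a\sim\pi_h(s)}f_h(s,a)$ and $f_{H+1}=0$.

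An input is now $x=(h,s,a)$, with $h$ uniform and $(s,a)\sim\nu_h$ for unknown distributions $\nu_h$. A label is a transition $(r,s')$ from that input. We use the harmonic schedule on $n$ inputs, and define $L(f,\pi)$ as in Algorithm~\ref{alg} with the residuals
\[
z=\tfrac12\big(r+f_{h+1}(s',\pi)-f_h(s,a)\big).
\]
With $\beta=\ln(4|\cF||\Pi|/\delta)$, we apply the pessimistic rule of \citet{xie}:
\[
\cF_\pi=\{f\in\cF:L(f,\pi)\le3\beta\},\qquad\hat\pi\in\arg\max_{\pi\in\Pi}\ \min_{f\in\cF_\pi}f_1(s_1,\pi).
\]
Let $C^\pi$ be the maximum over $h$ of the supremum of the density of $(s_h,a_h)$ under $\pi$ with respect to $\nu_h$.

\begin{theorem}\label{thm:rl}
Suppose that $Q^\pi\in\cF$ for every $\pi\in\Pi$, and let $n_0=n/H$ be the average number of inputs per step. With probability at least $1-\delta$, for all $\pi\in\Pi$ with $C^\pi<\infty$,
\[
J(\pi)-J(\hat\pi)\lesssim\sqrt{\frac{V(\pi)\,C^\pi\lambda\beta}{n_0}}+\frac{C^\pi\lambda\beta}{n_0}.
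\]
\end{theorem}

For comparison, \citet{wang} obtain $H\sqrt{V(\pi)C^\pi\beta/n_0}+H^{2.5}C^\pi\beta/n_0$, where $\beta$ is the complexity of a class of return distributions. They need that class to be closed under the distributional Bellman operators. Theorem~\ref{thm:rl} removes the distributional class, the closure assumption and the powers of $H$. In exchange it needs repeated transitions, at most $1+\ln n$ per input on average. With single transitions, realizability and concentrability alone are known to be insufficient for sample-efficient offline RL \citep{fksx}.

\section{Related Work}\label{sec:related}

\textbf{First- and second-order bounds.}
\citet{fk} obtained first-order bounds from the log loss. The closest works to ours are \citet{lijun}, \citet{baraud} and \citet{sign}, whose bounds use the average variance and single labels. The min-max estimator behind Theorem~\ref{thm:minimax} follows the design and the two-sided argument of \citet{lijun}, which belong to the tradition of estimation by pairwise tests \citep{birge}. Our addition to it is the choice of stakes. Local bounds follow from maximum likelihood when the label distribution is modeled \citep{wang}. In contextual bandits, \citet{jia} treat both revealed and unknown variances. Betting confidence intervals are developed by \citet{wsr} and \citet{oj}.

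\textbf{Regression with heteroscedastic noise.}
Estimating weights from replicates is classical for linear models \citep{fuller,carroll}. Other work assumes a parametric variance function \citep{chaudhuri,weltz}, or Gaussian noise with arbitrary variances \citep{compton}. Our lower bounds in Theorem~\ref{thm:minimax} use skewed noise and do not apply under a symmetry assumption. Sampling in proportion to the standard deviation goes back to \citet{neyman}. \citet{antos} allocate labels adaptively among finitely many inputs, and \citet{sabato} do so among strata. Theorem~\ref{thm:neyman} needs no strata and no regularity of $\sigma_x$.

\textbf{Sampling at several scales.}
The harmonic schedule is a form of Levin's work investment strategy from property testing; see \citet{goldreich}. Related ideas appear in the search for a biased coin \citep{jamieson} and in randomized multilevel Monte Carlo \citep{rhee}. \citet{kaariainen} removes label noise by repeated queries in active classification. What we add is that, with a betting test, this schedule measures $D$ from both sides, together with the optimal tradeoff in Theorem~\ref{thm:minimax}.

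\textbf{Repeated transitions in RL.}
Two transitions per state-action pair give an unbiased estimate of the squared Bellman error \citep{baird}. \citet{resets} remove Bellman completeness from online RL by taking polynomially many transitions at every visited pair. Their bound does not depend on the variance. Horizon-free second-order bounds are known when a realizable class of transition models is available \citep{modelbased}.

\section{Conclusion}

Adapting to the average variance is free, but adapting to the variance of every input is not. The cost is polynomial with single labels, and it falls to one logarithm when inputs can be relabeled. A simple betting loss then matches, up to logarithms, guarantees that previously relied on known variances or distributional models.

Our results require repeated labels to be conditionally independent. The logarithmic lower bound covers only schedules fixed in advance, and we do not know whether an active learner without a cap can avoid it. The logarithms in Theorems~\ref{thm:neyman} and~\ref{thm:rl} may also be improvable.

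\appendix
\section*{Appendix}

We use the following elementary facts throughout.
\begin{itemize}
\item[(F1)] If $A,B,u\ge0$ and $u^2\le A+Bu$, then $u\le\sqrt A+B$.
\item[(F2)] A sum $S$ of independent $[0,1]$-valued variables with $\E S=\mu$ satisfies $\E e^S\le e^{2\mu}$ and $\E e^{-S}\le e^{-\mu/2}$. Hence each of $S\le2\mu+\beta$ and $\mu\le2(S+\beta)$ holds with probability at least $1-e^{-\beta}$.
\item[(F3)] Let $Z\in[-1,1]$ have mean $m$ and variance $v$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$,
\[
\E(1+bZ)^{-1}\le1-bm+2b^2\E Z^2\qquad(|b|\le\tfrac12).
\]
For $b=m/(4(v+|m|))$, the right side is at most $1-g(m,v)/8$, because $\E Z^2\le v+|m|$.
\item[(F4)] The quantity $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products. It satisfies $\TV\le\Hel$ and $\Hel^2\le\min\{2\TV,\chi^2\}$. Also $\mathrm{KL}\le\chi^2$.
\item[(F5)] We have $g(m,v)\le|m|$, and $g$ is nondecreasing and $1$-Lipschitz in $|m|$.
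\end{itemize}

\section{Proof of Theorem~\ref{thm:benchmark}}

\begin{lemma}\label{lem:tournament}
Let $f^*\in\cF$. Suppose that random variables $B(h,f)$ and numbers $I(f)$ satisfy $\E e^{B(h,f^*)}\le1$ and $\E e^{-B(f^*,f)}\le e^{-I(f)}$ for all $f,h\in\cF$. Then $\hat f\in\arg\min_f\max_hB(h,f)$ satisfies $\E I(\hat f)\le2\ln|\cF|$.
\end{lemma}
\begin{proof}
We have $B(f^*,\hat f)\le\max_hB(h,\hat f)\le\max_hB(h,f^*)$. Therefore
\[
I(\hat f)\le\max_hB(h,f^*)+\max_f\big(I(f)-B(f^*,f)\big).
\]
Apply $\E\max_iX_i\le\ln\sum_i\E e^{X_i}$ to both terms.
\end{proof}

\emph{Part (i).} Let $B(h,f)=\sum_t\ln(1+b_t(y_t-f_{x_t}))$, where $b_t=u_t/(4(\sigma_{x_t}^2+|u_t|))$ and $u_t=h_{x_t}-f_{x_t}$. Then $\E e^{B(h,f^*)}=1$, and (F3) gives $\E e^{-B(f^*,f)}\le(1-D(f)/8)^N$. Apply Lemma~\ref{lem:tournament} with $I=ND/8$.

\emph{Part (ii).} Fix $x$, let $P$ be the label distribution at $x$, and put $G=g(\Delta_x,\sigma_x^2)$. We construct $P'$ with mean $f_x$.

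If $|\Delta_x|\le\sigma_x^2$, let $dP'/dP=1-\Delta_x(y-f_x^*)/\sigma_x^2$, which is nonnegative. Then $\Hel^2(P,P')\le\Delta_x^2/\sigma_x^2\le2G$.

Otherwise, mix $P$ with a point mass at $0$ if $f_x<f^*_x$, or at $1$ if $f_x>f_x^*$. Since $f_x\in[\frac14,\frac34]$, the mixing weight needed is at most $4|\Delta_x|$. Then $\Hel^2(P,P')\le8|\Delta_x|\le16G$.

Keep the marginal unchanged. By (F4), the two datasets have $\Hel^2\le16ND(f)\le\frac14$, so $\TV\le\frac12$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:one}
Let $Z_1,\dots,Z_k\in[-1,1]$ be i.i.d.\ with mean $m$ and variance $v$. Put $G=g(m,v)$ and $W=W(Z_1,\dots,Z_k)$, and let $\lambda\ge1$.
\begin{enumerate}
\item[(a)] If $kG\ge16\lambda$, then $\PP(W>\lambda)\ge\frac12$.
\item[(b)] In all cases, $\PP(W>\lambda)\le3k\exp(\frac54kG-\frac\lambda2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With the bet $b$ from (F3), Markov's inequality gives
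\[
\PP(W\le\lambda)\le e^\lambda\,\E\prod_i(1+bZ_i)^{-1}\le e^{\lambda-kG/8}\le e^{-1}.
\]
(b) The map $b\mapsto\frac12\sum_i\ln(1+bZ_i)$ is $k$-Lipschitz on $[-\frac12,\frac12]$. Its maximizer has an interval of length $\frac12$ on at least one side. Hence
\begin{equation}\label{eq:mix}
\int_{-1/2}^{1/2}\prod_i\sqrt{1+bZ_i}\,db\ge e^{W/2}\int_0^{1/2}e^{-ku}du\ge\frac{e^{W/2}}{3k}.
\end{equation}
For $|u|\le\frac12$ we have $\sqrt{1+u}\le1+u/2-u^2/16$. Thus $\E\sqrt{1+bZ_1}\le1+X$, where $X=bm/2-b^2v/16$. Now $Xv\le m^2$ and $X|m|\le m^2/4$, so $X\le\frac54G$. Taking expectations in \eqref{eq:mix} gives $\E e^{W/2}\le3ke^{5kG/4}$. Markov's inequality completes the proof.
\end{proof}

Exactly $\lfloor n/k\rfloor$ indices of the harmonic schedule have $k_t\ge k$. It follows that for $c>0$, $\lambda\ge1$ and $G\in[0,1]$,
\begin{equation}\label{eq:count}
\#\{t:k_tG\ge c\lambda\}\ge\frac{nG}{(c+1)\lambda}-1,
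\end{equation}
because $\lceil c\lambda/G\rceil\le(c+1)\lambda/G$ when $G>0$.

\begin{lemma}\label{lem:calibration}
Let $x_1,\dots,x_n$ be i.i.d. Given the inputs, let $Z_{t,i}\in[-1,1]$, for $i\le k_t=\lfloor n/t\rfloor$, be independent draws from a distribution that depends only on $x_t$ and has mean $m_{x_t}$ and variance $v_{x_t}$. Put
\[
\Gamma=\E_xg(m_x,v_x),\qquad L=\sum_t\one\{W(Z_{t,1},\dots,Z_{t,k_t})>\lambda\}.
\]
For $\beta\ge1$, each of the following holds with probability at least $1-e^{-\beta}$:
\begin{enumerate}
\item[(a)] $\Gamma\le68\lambda(L+2\beta)/n$, provided that $\lambda\ge1$;
\item[(b)] $L\le10n\Gamma/\lambda+3\beta$, provided that $\lambda\ge4\ln(3N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_k(x)$ be the probability that $k$ draws at $x$ give $W>\lambda$. Then $\E L=\E_x\sum_tp_{k_t}(x)$. Fix $x$ and put $G=g(m_x,v_x)$.

Lemma~\ref{lem:one}(a) and \eqref{eq:count} give $\sum_tp_{k_t}(x)\ge nG/(34\lambda)-\frac12$. So $\E L\ge n\Gamma/(34\lambda)-\frac12$, and (F2) gives (a).

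At most $5nG/\lambda$ indices have $k_tG>\lambda/5$. For every other index, Lemma~\ref{lem:one}(b) gives $p_{k_t}(x)\le3k_te^{-\lambda/4}\le k_t/N$. So $\E L\le5n\Gamma/\lambda+1$, and (F2) gives (b).
\end{proof}

To prove the theorem, take $Z_{t,i}=y_{t,i}-f_{x_t}$, so that $\Gamma=D(f)$. Apply (a) to every $f\in\cF$, and apply (b) to a minimizer $f_0$ of $D$ over $\cF$. The total failure probability is at most $(|\cF|+1)e^{-\beta}\le\delta$. Since $L(\hat f)\le L(f_0)$,
\[
D(\hat f)\le\frac{68\lambda}{n}\Big(\frac{10nD(f_0)}{\lambda}+5\beta\Big),
\]
which is the claim. \qed

\section{Proof of Corollary~\ref{cor:linear}}

Let $\cF'\subset\cF$ be a $1/n$-cover in the supremum norm with $|\cF'|\le(1+n)^p$, and put $\beta=\ln(4|\cF'|/\delta)$. Let $L^+$ be the loss with threshold $\lambda+1$. By Lemma~\ref{lem:calibration}, with probability at least $1-\delta$, we have $L(f^*)\le3\beta$ and
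\[
D(f')\le68(\lambda+1)(L^+(f')+2\beta)/n\qquad\text{for all }f'\in\cF'.
\]
The map $u\mapsto W((y_{t,i}-u)_i)$ is $k_t$-Lipschitz on $[0,1]$, and $k_t\le n$. So the element $f'$ of the cover closest to $\hat f$ has $L^+(f')\le L(\hat f)\le3\beta$. By (F5), $D(\hat f)\le D(f')+1/n$. This proves the bound.

For each $b$, the map $u\mapsto\sum_i\ln(1+b(y_{t,i}-u))$ is continuous and monotone. Hence $\{u\in[0,1]:W((y_{t,i}-u)_i)\le\lambda\}$ is a closed interval, and $L(f)=0$ is a system of $2n$ linear inequalities in $\theta$. Finally, Lemma~\ref{lem:one}(b) with $G=0$ gives $\PP(L(f^*)>0)\le3Ne^{-\lambda/2}=1/(3N)$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{Upper bound}

A \emph{block of level $k$} is an input $x$ with $2k-1$ labels. Put $c=1/256$. For $f,h\in\cF$, let $u=h_x-f_x$ and
\[
T=1+\sum_{i=1}^{k-1}(y_i-f_x)^2,\qquad b=\frac{c\,ku\,\one\{k|u|\le1\}}{T},\qquad Y(h,f)=\prod_{i=k}^{2k-1}\big(1+b(y_i-f_x)\big).
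\]
The stake satisfies $|b|\le c$ and uses only the first $k-1$ labels. Hence $\E[Y(h,f^*)\mid x]=1$.

\begin{lemma}\label{lem:block}
With $v_x=\sigma_x^2+\Delta_x^2$,
\[
\E[Y(f^*,f)^{-1}\mid x]\le1-\frac{k}{2048}\,g_k(x),\qquad\text{where } g_k(x)=\frac{\Delta_x^2\,\one\{k|\Delta_x|\le1\}}{v_x+1/k}.
\]
\end{lemma}
\begin{proof}
We condition on $x$ and may assume that $\theta=k|\Delta_x|\le1$. Let $r=\E T=1+(k-1)v_x$, so that $kv_x\le r\le kv_x+1$. Put $\phi=-c/T+2c^2r/T^2$. By (F3) and convexity,
\[
\E[Y(f^*,f)^{-1}\mid T]\le\exp(-kb\Delta_x+2kb^2v_x)\le e^{\theta^2\phi}\le1+\theta^2(e^\phi-1).
\]
If $T\ge4cr$, then $\phi\le-c/(2T)$, and so $e^\phi-1\le-c/(4T)$. In all cases $e^\phi-1\le e^{2c^2r}-c/(4T)$, since $T\ge1$. Jensen's inequality now gives
\[
\E e^\phi-1\le-\frac{c}{4r}+e^{2c^2r}\,\PP(T<4cr).
\]
The last probability is zero unless $r>64$. By (F2), it is at most $e^{4cr-r/2}$. For $r>64$, the last term is therefore at most $e^{-r/3}\le c/(8r)$. Thus $\E e^\phi-1\le-1/(2048r)$. Finally, $\theta^2/r\ge kg_k(x)$.
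\end{proof}

Let $\ell=\log_2(2N/d)$. If $N<4d\ell$, the upper bound follows from $D\le1$. Otherwise, let $\bar k$ be the largest power of two not exceeding $\min\{(K+1)/2,\,N/(4d\ell)\}$. Take $n_k=\lfloor N/(4\ell k)\rfloor$ blocks at each power of two $k<\bar k$, and $n_{\bar k}=\lfloor N/(4\bar k)\rfloor$ blocks at level $\bar k$. There are at most $\ell$ levels below $\bar k$, so this schedule has budget $N$ and cap $K$. Moreover, $kn_k\ge N/(8\ell)$ and $\bar kn_{\bar k}\ge N/8$.

Let $B(h,f)$ be the sum of $\ln Y(h,f)$ over all blocks. By Lemmas~\ref{lem:tournament} and~\ref{lem:block}, the min-max estimator satisfies
\[
\E I(\hat f)\le2d,\qquad\text{where } I(f)=\frac1{2048}\sum_kkn_k\,\E_xg_k(x).
\]
It remains to compare $G=g(\Delta_x,\sigma_x^2)$ with the $g_k(x)$. There are three cases.
\begin{itemize}
\item If $|\Delta_x|>1/\bar k$, some level $k<\bar k$ has $\frac12<k|\Delta_x|\le1$. Then $v_x+1/k\le\sigma_x^2+3|\Delta_x|$, so $G\le3g_k(x)$.
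\item If $|\Delta_x|\le1/\bar k\le\sigma_x^2$, then $v_x+1/\bar k\le3\sigma_x^2$, so $G\le3g_{\bar k}(x)$.
\item If $|\Delta_x|\le1/\bar k$ and $\sigma_x^2<1/\bar k$, then $v_x+1/\bar k\le3/\bar k$, so $G\le|\Delta_x|\le\sqrt{3g_{\bar k}(x)/\bar k}$.
\end{itemize}
Hence $D(f)\lesssim\ell I(f)/N+\sqrt{I(f)/(N\bar k)}$ for every $f$. Since $\bar k\ge\min\{K/4,N/(8d\ell)\}$, Jensen's inequality gives $\E D(\hat f)\lesssim d\ell/N+\sqrt{d/(NK)}$.

\subsection{The hard instances}

We use a standard adaptive form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $\omega$ be uniform on $\{\pm1\}^d$. A learner makes at most $N$ adaptive queries, each belonging to one of $d$ cells. Suppose that, given the past, the distribution of the answer to a query in cell $j$ depends on $\omega$ only through $\omega_j$. Suppose also that its two versions have KL divergence at most $\kappa$ in both directions. If $\kappa N\le d/2$, then every guess $\hat\omega$ satisfies $\frac1d\sum_j\PP(\hat\omega_j\ne\omega_j)\ge\frac14$.
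\end{lemma}
\begin{proof}
Let $P_\omega$ be the distribution of the transcript, let $\omega^j$ be $\omega$ with coordinate $j$ flipped, and let $N_j$ count the queries in cell $j$. Pairing $\omega$ with $\omega^j$ gives
\begin{equation}\label{eq:twopoint}
\PP(\hat\omega_j\ne\omega_j)\ge\tfrac12\big(1-\E_\omega\TV(P_\omega,P_{\omega^j})\big).
\end{equation}
The chain rule gives $\mathrm{KL}(P_\omega\|P_{\omega^j})\le\kappa\,\E[N_j\mid\omega]$. By the inequalities of Pinsker and Jensen, the total variation averaged over $j$ and $\omega$ is at most $\sqrt{\kappa N/(2d)}\le\frac12$.
\end{proof}

Fix $\gamma\in(0,\frac18]$, $\alpha\in(0,1]$, and a distribution $\rho$ on $[0,\frac14]$ with $\rho(\{0\})=\frac12$. The input space consists of $d$ cells of $M=32N^2$ points each, and one extra point. The marginal spreads mass $\alpha$ uniformly over the cells. The extra point has the remaining mass, and its label is always $\frac12$. For $\omega\in\{\pm1\}^d$, let $f^\omega=\frac12+\omega_j\gamma/8$ on cell $j$, and $f^\omega=\frac12$ at the extra point. These $2^d$ functions form $\cF$.

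Draw $\omega$ uniformly. Independently for each point of each cell, draw a \emph{type} $(a,s)$, with $a$ uniform on $\{\pm1\}$ and $s\sim\rho$ independent of $a$. A label at a point of type $(a,s)$ in cell $j$ is
\[
y=\frac12+a\Big(\frac\gamma8+\frac\xi4\Big),\qquad\PP(\xi=1)=s,\quad\PP(\xi=-1)=s+\varepsilon,\quad\PP(\xi=0)=1-2s-\varepsilon,
\]
where $\varepsilon=\gamma\one\{a\ne\omega_j\}$. For both values of $a$, the mean is $\frac12+\omega_j\gamma/8$. So every draw of $\omega$ and the types defines a realizable distribution. At a point with $s=0$, the variance is at most $\gamma/16$.

Given an estimator $\hat f$, draw a uniform point $x_j'$ from cell $j$. Let $\hat\omega_j$ be the sign of $\hat f(x_j')-\frac12$, with ties resolved as $+1$. Put $\bar e=\frac1d\sum_j\PP(\hat\omega_j\ne\omega_j)$. If $\hat\omega_j\ne\omega_j$ and $x'_j$ has $s=0$, then the local error at $x_j'$ is at least $g(\gamma/8,\gamma/16)=\gamma/12$. With probability at least $1-N/M$, the point $x_j'$ was never labeled. In that case its value of $s$ is independent of $(\omega,\hat\omega_j)$. Averaging over the instances, we get $\E D(\hat f)\ge\frac{\alpha\gamma}{24}(\bar e-\frac1{32})$. In particular,
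\begin{equation}\label{eq:reduction}
\bar e\ge\tfrac14-\tfrac1{32}\quad\Longrightarrow\quad\sup_{\cD}\E D(\hat f)\ge\frac{\alpha\gamma}{128}.
\end{equation}
Under a schedule, we say that a \emph{collision} occurs if the same cell point is drawn twice. This has probability at most $N^2/M=\frac1{32}$.

\subsection{The first term of the lower bound}

Assume $K\le N/d$, since otherwise the first term is dominated by the second. Let $\alpha=1$, let $\rho$ be uniform on $\{0,s_0\}$ with $s_0=1/(8K)$, and let
\[
\gamma=\tfrac1{27}\sqrt{d/(NK)}\le s_0 .
\]
Consider an active learner, and reveal all the signs $a$ to it. A query then returns a value of $\xi$. Given $\omega$ and the past, the posterior of $s$ at a point depends only on $\varepsilon\in\{0,\gamma\}$ and on the $k<K$ earlier answers at that point. Let $o_\varepsilon$ be the posterior odds of $s=0$ against $s=s_0$. Put
\[
\tau_\varepsilon=\frac{1-\varepsilon}{1-\varepsilon-2s_0}.
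\]
Since $1-\varepsilon-2s_0\ge\frac58$, we have $1\le\tau_\varepsilon\le1+\frac{2}{5K}$, $\tau_\varepsilon^K\le2$ and $|\tau_\gamma-\tau_0|\le6s_0\gamma$. There are three kinds of history.
\begin{itemize}
\item If some answer was $1$, then $o_0=o_\gamma=0$.
\item If no answer was $1$ and $i\ge1$ answers were $-1$, then $o_0=0$ and $o_\gamma=(\frac{\gamma}{s_0+\gamma})^i\tau_\gamma^{k-i}\le2\gamma/s_0$.
\item If all answers were $0$, then $o_\varepsilon=\tau_\varepsilon^k$ and $|o_\gamma-o_0|\le12Ks_0\gamma\le2\gamma/s_0$.
\end{itemize}
In each case $o_\varepsilon\le2$. So the posterior probability $q_\varepsilon=1/(1+o_\varepsilon)$ of $s=s_0$ satisfies $q_\varepsilon\ge\frac13$ and $s_0|q_\gamma-q_0|\le2\gamma$.

The next answer takes the values $1,-1,0$ with probabilities $q_\varepsilon s_0$, $q_\varepsilon s_0+\varepsilon$ and $1-2q_\varepsilon s_0-\varepsilon$. These are at least $s_0/3$, $s_0/3$ and $\frac58$. Between the two values of $\varepsilon$, they differ by at most $2\gamma$, $3\gamma$ and $5\gamma$. In both directions, therefore,
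\[
\mathrm{KL}\le\chi^2\le39\gamma^2/s_0+40\gamma^2\le352K\gamma^2\le\frac{d}{2N}.
\]
Lemma~\ref{lem:assouad} gives $\bar e\ge\frac14$. An active learner with cap $K$ can simulate any schedule with cap $K$ unless a collision occurs, so schedules have $\bar e\ge\frac14-\frac1{32}$. In both cases, \eqref{eq:reduction} gives a lower bound of order $\sqrt{d/(NK)}$.

\subsection{The second term of the lower bound}

Now let $s=0$ with probability $\frac12$. Otherwise, let $s=\min\{\gamma/U^2,\frac14\}$ with $U$ uniform on $[0,1]$. For $\varepsilon\in\{0,\gamma\}$, let $Q_\varepsilon^k$ be the distribution of $(\xi_1,\dots,\xi_k)$ at one point, averaged over $s$.

\begin{lemma}\label{lem:mask}
For every $k$, $\Hel^2(Q_0^k,Q_\gamma^k)\le128\min\{1,(k\gamma)^{3/2}\}$.
\end{lemma}
\begin{proof}
Put $\theta=k\gamma$. Since $\Hel^2\le2$, we may assume $\theta\le\frac1{16}$. Couple the two sequences by using the same $s$. In each coordinate, independently, let the pair of values be $(1,1)$, $(-1,-1)$ or $(0,-1)$ with probabilities $s$, $s$ and $\gamma$, and $(0,0)$ otherwise. The sequences differ with probability at most $\theta$. We split the Hellinger sum into three parts.

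The all-zero sequence has $Q_0^k$-probability at least $\frac12$. It contributes at most $2\theta^2$.

Let $E_1$ be the set of sequences with one entry $-1$ and all other entries $0$. If $U\in[2\sqrt\theta,4\sqrt\theta]$, then $\gamma/U^2\in[\frac1{16k},\frac1{4k}]$, and such values of $s$ have $ks(1-2s)^{k-1}\ge\frac1{32}$. Thus $Q_0^k(E_1)\ge\sqrt\theta/32$. Both mass functions are constant on $E_1$, so $E_1$ contributes at most $\theta^2/Q_0^k(E_1)\le32\theta^{3/2}$.

Let $E_2$ contain the remaining sequences. It contributes at most $\sum_{z\in E_2}|Q_0^k(z)-Q^k_\gamma(z)|$. This is at most twice the probability that the coupled sequences differ and one of them lies in $E_2$. That event requires one coordinate equal to $(0,-1)$ and another coordinate different from $(0,0)$. Its probability is at most
\[
\theta\big(\E\min\{1,2ks\}+\theta\big)\le\theta\Big(\tfrac12\int_0^1\min\{1,2\theta/u^2\}\,du+\theta\Big)\le\theta(\sqrt{2\theta}+\theta).
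\]
The three contributions sum to at most $36\theta^{3/2}$.
\end{proof}

Fix any schedule with budget $N$, and let $J=\lfloor\frac12\log_2(N/d)\rfloor+1$. For each $k$, two geometric series show that
\[
\sum_{\gamma\in\{2^{-3},\dots,2^{-J-2}\}}\min\{(k\gamma)^{-1},(k\gamma)^{1/2}\}\le6 .
\]
Multiply by $k=k_t$ and sum over $t$. It follows that one of these $J$ values of $\gamma$ satisfies
\[
\sum_t\min\{1,(k_t\gamma)^{3/2}\}\le6\gamma N/J.
\]
Use this $\gamma$ and set $\alpha=dJ/(3072\gamma N)$. Then $\alpha\le1$, because $J2^{J+2}\le16N/d$.

Consider the modified experiment in which each drawn input receives a fresh type and its sign $a$ is revealed. It can be coupled to the true experiment so that the inputs and labels agree unless a collision occurs. Given $\omega$, its blocks are independent. Flipping $\omega_j$ affects only the inputs in cell $j$, where it exchanges $Q_0^{k_t}$ and $Q_\gamma^{k_t}$. By (F4) and Lemma~\ref{lem:mask},
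\[
\Hel^2(P_\omega,P_{\omega^j})\le\frac\alpha d\cdot128\cdot\frac{6\gamma N}{J}=\frac14 .
\]
By \eqref{eq:twopoint}, $\bar e\ge\frac14$ in the modified experiment, and so $\bar e\ge\frac14-\frac1{32}$ in the true one. Then \eqref{eq:reduction} gives a lower bound of order $dJ/N$. Since $3J\ge\ln(eN/d)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:neyman}}

\emph{Part (i).} Let $\bar\sigma=\E_x\sigma_x\le\frac12$ and $a=\min\{n,\lfloor1/\bar\sigma\rfloor\}$, with $a=n$ if $\bar\sigma=0$. Then $a\bar\sigma\le1$ and $1/a\le2\bar\sigma+1/n$.

Since $\E[\hat\sigma_t\mid x_t]\le\sigma_{x_t}$, we have $\E\sum_tr_t(a)\le N$. Apply (F2) to the variables $r_t(a)/n$. It shows that the event $\mathcal E=\{\hat a\ge a\}$ has probability at least $1-\delta/4$.

Fix $f\in\cF$ and define
\[
G_x=g(\Delta_x,\sigma_x^2),\qquad G_x'=g\big(\Delta_x,\ \sigma_x\min\{\sigma_x,1/a\}\big),\qquad D'(f)=\E_xG_x'.
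\]
Note that $G_x\le G_x'\le\max\{1,a\sigma_x\}G_x$. Let $A_t=\{(k_t+r_t(a))G_{x_t}\ge16\lambda\}$. These events are independent, since $a$ is deterministic. We claim that for every $x$,
\begin{equation}\label{eq:claim}
\sum_t\PP(A_t\mid x_t=x)\ge\frac{nG_x'}{98\lambda}-1-a\sigma_x .
\end{equation}
We drop the subscript $x$ and consider three cases.
\begin{itemize}
\item If $nG<16\lambda$, the right side is negative.
\item If $a\sigma\le1$ or $\sigma^2\le|\Delta|$, then $G'\le2G$. The claim follows from \eqref{eq:count} with $c=16$.
\item Otherwise, $16\lambda/G\le n$, $G'\le a\sigma G$ and $G'\le|\Delta|<\sigma^2$. Take any $t$ with $k_tG'\ge48\lambda$, and let $j=\lfloor k_t/2\rfloor$. Then $j\ge k_t/3\ge16/\sigma^2$, and
\[
k_t\hat\sigma_t^2\ge\sum_{i=1}^j\tfrac12(y_{t,2i-1}-y_{t,2i})^2 .
\]
The summands are independent, lie in $[0,\frac12]$ and have mean $\sigma^2$. By Chebyshev's inequality, their sum is at least $j\sigma^2/2$ with probability at least $1-2/(j\sigma^2)\ge\frac12$. In that case $\hat\sigma_t\ge\sigma/3$, so $ak_t\hat\sigma_t\ge16\lambda/G$. Then $r_t(a)\ge\lfloor16\lambda/G\rfloor$, and $A_t$ holds. The claim follows from \eqref{eq:count} with $c=48$.
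\end{itemize}
Averaging \eqref{eq:claim} over $x$ gives $\mu(f):=\sum_t\PP(A_t)\ge nD'(f)/(98\lambda)-2$.

Let $L'$ be the loss on the fresh labels. Its terms are independent given the first round. On $\mathcal E\cap A_t$, Lemma~\ref{lem:one}(a) shows that the $t$-th term equals $1$ with conditional probability at least $\frac12$. Therefore
\[
\E\big[\one_{\mathcal E}\,e^{-L'(f)}\big]\le\E\prod_t\big(1-\tfrac14\one_{A_t}\big)\le e^{-\mu(f)/4}.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\mu(f)\le4(L'(f)+\beta)$ for all $f\in\cF$.

Each fresh block has at most $2n$ labels. By Lemma~\ref{lem:one}(b), the conditional mean of $L'(f^*)$ is at most $6n^2e^{-\lambda/2}\le1$. By (F2), $L'(\hat f)\le L'(f^*)\le3\beta$ with probability at least $1-\delta/4$. On these events,
\[
D(\hat f)\le D'(\hat f)\le\frac{98\lambda(16\beta+2)}{n}\le\eta:=\frac{1764\lambda\beta}{n}.
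\]
Let $u=\E_x|\hat f_x-f_x^*|$. The Cauchy--Schwarz inequality gives $u^2\le\eta(\bar\sigma/a+u)$, and $\bar\sigma/a\le2(\bar\sigma+1/n)^2$. By (F1),
\[
u\le(\bar\sigma+1/n)\sqrt{2\eta}+\eta\lesssim\bar\sigma\sqrt\eta+\eta .
\]

\emph{Part (ii).} We may assume $\bar s=\E_xs_x>0$. Since $\cD_X$ is nonatomic, we can split $\cX$ into $d$ cells, on each of which $s$ has integral $\bar s/d$. Put $\gamma=\frac14\sqrt{d/N'}$. On cell $j$, let $y=\frac12\pm s_x$ with probabilities $(1\pm\gamma\omega_j)/2$. The mean is $f^\omega_x=\frac12+\gamma\omega_js_x$, and $\sigma_x=s_x\sqrt{1-\gamma^2}$ does not depend on $\omega$.

A query has KL divergence at most $4\gamma^2/(1-\gamma^2)\le d/(2N')$, so Lemma~\ref{lem:assouad} applies. Let $\hat\omega_j$ be the sign whose mean function is closer to $\hat f$ in $L_1(\cD_X)$ on cell $j$. By the triangle inequality, each wrong sign costs at least $\gamma\bar s/d$. The expected error under uniform $\omega$ is therefore at least $\gamma\bar s/4\ge\frac1{16}\E_x[\sigma_x]\sqrt{d/N'}$. \qed

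\section{Proof of Theorem~\ref{thm:rl}}

Fix $f$ and $\pi$. Let $e_h(s,a)$ and $v_h(s,a)$ be the conditional mean and variance of $r+f_{h+1}(s',\pi)-f_h(s,a)$. Along a trajectory, we abbreviate their values at $(s_h,a_h)$ by $e_h$ and $v_h$. The next lemma is a law-of-total-variance argument, stopped so that no factor of $H$ appears.

\begin{lemma}\label{lem:simulation}
With $\Gamma_\pi=\E_\pi\sum_{h=1}^Hg(e_h,v_h)$,
\[
|J(\pi)-f_1(s_1,\pi)|\le2\sqrt{2V(\pi)\Gamma_\pi}+20\Gamma_\pi .
\]
\end{lemma}
\begin{proof}
All expectations are under $\pi$. Let $\tau$ be the first $h$ with $\sum_{i\le h}|e_i|>1$, or $\tau=H+1$ if there is none. Put
\[
u=\E\sum_{h\le\tau\wedge H}|e_h|,\qquad A=\sum_{h<\tau}e_h .
\]
Then $\PP(\tau\le H)\le u$. Also $|A|\le1$, so $\E A^2\le\E|A|\le u$.

Let $q_h=f_h(s_h,a_h)$, with $q_{H+1}=0$, and let $\xi_h=r_h+q_{h+1}-q_h-e_h$. Given the history through $(s_h,a_h)$, the variable $\xi_h$ has mean zero and variance at least $v_h$. The event $\{h<\tau\}$ is determined by that history. Telescoping gives
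\[
X:=\sum_{h<\tau}r_h+q_\tau=q_1+A+\sum_{h<\tau}\xi_h .
\]
Both $q_\tau$ and the remaining return lie in $[0,1]$, so $|X-\sum_hr_h|\le\one\{\tau\le H\}$. Taking expectations yields
\begin{equation}\label{eq:twou}
|J(\pi)-f_1(s_1,\pi)|\le\PP(\tau\le H)+\E|A|\le2u .
\end{equation}
By orthogonality of martingale increments and the triangle inequality for standard deviations,
\[
\E\sum_{h<\tau}v_h\le\Var\Big(q_1+\sum_{h<\tau}\xi_h\Big)=\Var(X-A)\le\big(\sqrt{V(\pi)}+2\sqrt u\big)^2\le2V(\pi)+8u .
\]
Since $v_h\le1$, the step $h=\tau$ adds at most $\PP(\tau\le H)\le u$. The Cauchy--Schwarz inequality gives
\[
u^2\le\Gamma_\pi\,\E\sum_{h\le\tau\wedge H}(v_h+|e_h|)\le\Gamma_\pi\big(2V(\pi)+10u\big).
\]
Now apply (F1) and \eqref{eq:twou}.
\end{proof}

The residual $z$ lies in $[-1,1]$ and has conditional mean $e_h/2$ and variance $v_h/4$. Moreover, $g(e_h/2,v_h/4)\ge g(e_h,v_h)/2$. Apply Lemma~\ref{lem:calibration}(a) to every pair $(f,\pi)$. Apply Lemma~\ref{lem:calibration}(b) to every pair $(Q^\pi,\pi)$, whose residual has conditional mean zero. With probability at least $1-\delta$, for all $\pi\in\Pi$, we have $Q^\pi\in\cF_\pi$ and
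\[
\frac1{2H}\sum_h\E_{\nu_h}g(e_h,v_h)\le\frac{340\lambda\beta}{n}\qquad\text{for all }f\in\cF_\pi .
\]
Changing measure gives $\Gamma_\pi\le680\,C^\pi\lambda\beta/n_0$ for all $f\in\cF_\pi$. Since $Q^{\hat\pi}\in\cF_{\hat\pi}$,
\[
J(\hat\pi)\ge\min_{f\in\cF_{\hat\pi}}f_1(s_1,\hat\pi)\ge\min_{f\in\cF_\pi}f_1(s_1,\pi).
\]
Lemma~\ref{lem:simulation}, applied to the last minimizer, completes the proof. \qed

\section{Proof of Lemma~\ref{lem:reweight}}

Let $u=\E_x[w_x|\Delta_x|]$. By the Cauchy--Schwarz inequality,
\[
u^2\le D(f)\,\E_x[w_x^2(\sigma_x^2+|\Delta_x|)]\le\eta\,\E_x[w_x^2\sigma_x^2]+\eta\|w\|_\infty u,
\]
and (F1) gives \eqref{eq:reweight}.

For the converse, take $w_x=|\Delta_x|/(\sigma_x^2+|\Delta_x|)\le1$. Then $\E_x[w_x|\Delta_x|]=D(f)$ and $\E_x[w_x^2\sigma_x^2]\le D(f)$. So \eqref{eq:reweight} gives $D(f)\le\sqrt{\eta D(f)}+\eta$, which implies $D(f)\le3\eta$. \qed

\end{document}
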